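# An Exact Relaxation without Poor Local Optima for Clustering with Random Similarities

Claude

*Autonomous unpublished manuscript*

## Abstract

Relaxing a hard clustering problem to the simplex removes the need for a temperature parameter, but it keeps all the poor local optima of the hard problem. We show that they can be removed when the similarities carry independent noise of equal variance and small third moments. For every fixed number $K$ of clusters we construct a continuous correction to the graph clustering objective that vanishes on hard assignments and does not depend on the data. With high probability, the local maxima of the corrected objective are exactly the stable hard assignments whose value per object exceeds $c_K-\varepsilon$, where $c_K$ is defined by a martingale problem. For centered Gaussian similarities we prove a converse: no algorithm that has a bounded Lipschitz constant and treats the labels symmetrically exceeds $c_K$. This covers mean field annealing with any schedule of fixed length. For two clusters and centered noise, a recent theorem of Lopatto identifies $c_2$ with the optimal value, so every local maximum is nearly a global one. The same holds for the Fu–Anderson objective on random graphs of large degree.

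**Keywords:** Clustering, Community Detection, Simplicial Relaxation, Annealing, Spin Glasses.

## 1. Introduction

Clustering ends with a hard decision about every object, but many successful methods reach that decision through soft assignments. In annealing the softness is set by a temperature, and the user must decide how to lower it.

Mørup and Hansen proposed to dispense with the temperature. They relaxed the assignments to the simplex in such a way that the local optima are the hard assignments that are stable against single changes. In experiments on networks, ascent on this fixed objective was comparable to the best cooling schedules.

Their equivalence theorem cannot explain this observation, since it preserves poor local optima along with good ones. For Gaussian similarities and two clusters, the expected number of stable assignments is exponential. It is dominated by assignments with about two thirds of the optimal value (Addario-Berry et al., 2019).

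An objective can be extended to the simplex in many ways. We ask whether one extension, chosen before the data are seen, can keep only the good optima. Our contributions are:

i. For similarities with independent noise of equal variance and small third moments, we construct such an extension. With high probability its local maxima are exactly the stable hard assignments above the level $c_K-\varepsilon$ (Theorem 4). A deterministic ascent reaches that level.

ii. For centered Gaussian similarities, no Lipschitz, label-symmetric algorithm exceeds $c_K$ (Theorem 8). Up to $\varepsilon$, the worst local maximum of the relaxation is therefore as good as mean field annealing with the best schedule of fixed length.

iii. For two clusters and centered noise, every local maximum is nearly globally optimal (Corollary 10). This applies to the Sherrington–Kirkpatrick (SK) model and to random graphs of large degree.

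## 2. Relaxation and annealing approaches

Let $B$ be a symmetric $n\times n$ similarity matrix. The graph clustering problem maximizes $\operatorname{trace}[SBS^\top]$ over $K\times n$ assignment matrices $S$. Subtracting a null model from an adjacency matrix gives the Hamiltonian objective (Fu and Anderson, 1986) or modularity (Newman and Girvan, 2004). The diagonal of $B$ contributes a constant, so we set it to zero.

Put $k=K-1$ and center the columns of $S$ by $x_i=s_i-\mathbf 1/K$. They then lie in a simplex $\Delta\subset\mathbf 1^\perp\cong\mathbb R^k$ with barycenter $0$ and vertices of squared length $k/K$. Up to an additive constant and a factor two, the objective is
$$H(X)=\sum_{i<j}b_{ij}\langle x_i,x_j\rangle,\qquad X\in\Delta^n .$$
We view $X$ as an $n\times k$ matrix and call it *hard* if every $x_i$ is a vertex. The norms $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_*$ are the Euclidean (Frobenius), operator and nuclear norms. "With high probability" refers to $n\to\infty$. A GOE matrix has off-diagonal variance $1/n$ and diagonal variance $2/n$.

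The relaxation of Mørup and Hansen amounts to
$$H(X)-\delta\sum_i\big(k/K-|x_i|^2\big)\tag{1}$$
with a small $\delta>0$. Banerjee et al. (2026) give further relaxations that preserve all single-flip optima.

Good solutions of random instances have mainly been obtained by following a prescribed trajectory. Subag (2021) followed top eigenvectors of the Hessian in spherical models. Montanari (2019) and El Alaoui et al. (2021) used message passing guided by a stochastic control problem. They reach the SK optimum under a hypothesis on the Parisi measure, whose positive temperature form has since been proved by Lopatto (2026).

Closest to our construction is the potential Hessian ascent of Jekel et al. (2024). It adds a generalized TAP correction (Chen et al., 2019) to the SK objective and analyzes a particular random path from the origin. We use the same idea of a correction that records the gain still available. Our statement, however, concerns all points of the domain at once, and any number of clusters. Numerical evidence for favorable SK landscapes is given by Stojnic (2025).

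On the negative side, Huang and Sellke (2021, 2023) determined the limits of Lipschitz algorithms for Ising and spherical models by means of branching trees of correlated instances. Our converse uses their class of algorithms, with a symmetry requirement. It is proved by Itô's formula and one Gaussian comparison.

## 3. Soft clustering without poor optima

We first specify the data, the notion of stability, and the level to be reached.

**Definition 1** *A sequence of similarity matrices is $(\theta,R)$-noisy if $B=B^0+W+P$, where $B^0$ is deterministic, the entries $(w_{ij})_{i<j}$ are independent with*
$$\mathbb Ew_{ij}=0,\qquad \mathbb Ew_{ij}^2=1/n,\qquad \sum_{i<j}\mathbb E|w_{ij}|^3\le\theta n$$
*for large $n$, and $|P|\le R$ with high probability.*

The mean $B^0$ is unrestricted. The matrix $P$ may depend on $W$, and will absorb null models estimated from the data.

**Definition 2** *A hard assignment is $\delta$-stable if no reassignment of one object increases $H$ by $2\delta$ or more.*

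Once $2\delta$ is below the smallest positive gain of a single reassignment, this is ordinary 1-spin stability, with ties allowed.

**Definition 3** *An admissible pair consists of a standard Brownian motion $Z$ in $\mathbb R^k$ and a martingale $M$ in $\Delta$, in a common filtration on some interval $[0,T]$, such that $M_0=0$ and*
$$\mathbb E|M_t|^2\ge kt\quad(0\le t\le T),\qquad \mathbb E|M_T|^2=kT .$$
*We let $c_K$ be the supremum of $\mathbb E\langle M_T,Z_T\rangle$ over admissible pairs.*

Here $M$ represents the soft assignment of a typical object and $Z$ the field exerted on it by the others. Related scalar problems appear in El Alaoui et al. (2021) and Mourrat (2023). Cauchy–Schwarz gives $c_K<1$, and a time change of Brownian motion stopped at the boundary of $\Delta$ gives $c_K>0$.

**Theorem 4** *Let $K\ge2$, $\varepsilon>0$ and $0<\delta\le\varepsilon/10$. There is a continuous function $\Psi$ on $\Delta^n$ that depends only on $K,\varepsilon,\delta,n$, vanishes on hard assignments, and has the following property.*

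*For every $R$ there is $\theta=\theta(K,\varepsilon,R)>0$ such that, for $(\theta,R)$-noisy similarities, with high probability the local maxima of $H+\Psi$ on $\Delta^n$ are exactly the $\delta$-stable hard assignments with*
$$H(X)>(c_K-\varepsilon)n .$$
*This holds simultaneously for all $\delta\in(0,\varepsilon/10]$.*

In particular, $H+\Psi$ has the same global maximizers as the hard problem. The proof rests on two lemmas, both involving the function
$$\Gamma(A,Q)=\operatorname{tr}(AQ^{1/2}),\qquad A,Q\in\mathbb R^{k\times k},\ Q\succeq0 .$$

### 3.1 A diffusion on the simplex

**Lemma 5** *For every $\kappa>0$ there is a smooth $\sigma:[0,1]\times\mathbb R^k\to\mathbb R^{k\times k}$, vanishing for $x$ outside a compact subset $\mathcal K$ of the interior of $\Delta$, with the following property. If $dX_t=\sigma(t,X_t)\,dZ_t$, $X_0=0$, and $\sigma_t=\sigma(t,X_t)$, then*
$$\mathcal J:=\int\Gamma(\mathbb E\sigma_t,\mathbb E\sigma_t\sigma_t^\top)\,dt\ \ge\ c_K-\kappa .$$

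**Proof** Take an admissible pair with $T>0$ and value at least $c_K-\kappa/2$. Sample it at times $jh$, where $h=T/N$. This gives a martingale $(M_j,\mathcal F_j)$ and standard Gaussian vectors $G_j$ with $Z_T=\sqrt h\sum_jG_j$. Each $G_j$ is $\mathcal F_j$-measurable and independent of $\mathcal F_{j-1}$.

*Removing the excess variance.* Put $D_j=\mathbb E|M_j|^2-kjh\ge0$, so $D_0=D_N=0$. Fix $0<j<N$, take a new independent standard Gaussian vector $\zeta$, and set
$$G_j'=\tfrac12(G_j+G_{j+1})+\zeta/\sqrt2,\qquad G_{j+1}'=\tfrac12(G_j+G_{j+1})-\zeta/\sqrt2 .$$
These are independent standard Gaussian vectors with the same sum as before. Replace $\mathcal F_j$ by the $\sigma$-field generated by $\mathcal F_{j-1}$ and $G'_j$, and adjoin $\zeta$ to the later $\sigma$-fields. Replace $M_j$ by the conditional expectation of $M_{j+1}$ given the new $\mathcal F_j$.

Consider the conditional expectations of $M_{j+1}-M_{j-1}$ given $(\mathcal F_{j-1},G'_j)$ and given $(\mathcal F_{j-1},G'_{j+1})$. They are orthogonal, and they have equal norms by the symmetry $\zeta\mapsto-\zeta$. By Bessel's inequality each carries at most half of $\mathbb E|M_{j+1}-M_{j-1}|^2$. Hence the new $D_j$ is at most $(D_{j-1}+D_{j+1})/2$.

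We may choose between the old and new systems with an independent biased coin revealed at time zero. In this way we can perform the update
$$D_j\leftarrow\min\{D_j,\ (D_{j-1}+D_{j+1})/2\}$$
without changing the other $D_l$, or $M_N$, or $Z_T$. Under cyclic repetition, $D$ decreases to a nonnegative convex sequence with zero endpoints, that is, to zero.

Stop after sufficiently many updates. Then apply to all $M_j$ and $G_j$ one uniformly random permutation of the labels, revealed at time zero. A matrix on $\mathbf 1^\perp$ that commutes with all permutations is scalar. We therefore obtain
$$\operatorname{Cov}(M_j-M_{j-1})=h_jI,\qquad |h_j-h|\le h^2,$$
$$\sqrt h\sum_j\mathbb E\langle M_j-M_{j-1},G_j\rangle\ge c_K-\kappa/2 .\tag{2}$$

*Passing to a diffusion.* Fix small $\alpha,r>0$. Put $\tilde M_j=(1-\alpha)M_j$ and $\xi_j=\tilde M_j-\tilde M_{j-1}$. Let $\phi$ be the density of $N(0,r^2I)$, and let $U$ be independent with density $2(1-u)$ on $[0,1]$. Define
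$$\rho_j(x)=\mathbb E\phi(x-\tilde M_j),\qquad \Sigma_j(x)=h^{-1}\mathbb E\big[\xi_j\xi_j^\top\phi(x-\tilde M_{j-1}-U\xi_j)\big].$$
For $t\in[(j-1)h,jh)$, let $\rho(t,\cdot)$ interpolate linearly between $\rho_{j-1}$ and $\rho_j$, and put $C(t,x)=\Sigma_j(x)/\rho(t,x)$. Taylor's formula and the martingale property give, for every test function $f$,
$$\frac d{dt}\int f\rho\,dx=\frac12\int\operatorname{tr}(C\,\nabla^2f)\,\rho\,dx .$$

The superposition principle (Trevisan, 2016, Theorem 2.5) states that a weakly continuous probability solution of this equation with $\iint|C|\rho<\infty$ is the family of marginals of a solution of the associated martingale problem. So there is a diffusion $X$ with volatility $\sigma=C^{1/2}$ and marginals $\rho(t,\cdot)$. Its initial law is $N(0,r^2I)$. We prepend a Brownian phase of length $r^2$ so that it starts at zero. This phase contributes nonnegatively to $\mathcal J$.

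On the $j$th interval,
$$\mathbb E\sigma_t\sigma_t^\top=(1-\alpha)^2(h_j/h)I,\qquad \operatorname{tr}\mathbb E\sigma_t=\int\operatorname{tr}(\Sigma_j^{1/2})\sqrt{\rho(t,x)}\,dx .$$
We have $\int(\operatorname{tr}\Sigma_j^{1/2})^2=O(1)$ and
$$\int\big(\sqrt{\rho(t,\cdot)}-\sqrt{\rho_{j-1}}\big)^2\le\int|\rho_j-\rho_{j-1}|=O_r(\sqrt h).$$
Replacing $\rho(t,\cdot)$ by $\rho_{j-1}$ thus costs $O_r(h^{1/4})$.

If random vectors $a,b$ satisfy $\mathbb Ebb^\top=\rho I$, then $\mathbb E\langle a,b\rangle\le\sqrt\rho\operatorname{tr}[(\mathbb Eaa^\top)^{1/2}]$, by Cauchy–Schwarz in an eigenbasis of $\mathbb Eaa^\top$. Apply this with
$$a=h^{-1/2}\xi_j\,\phi(x-\tilde M_{j-1}-U\xi_j)^{1/2},\qquad b=G_j\,\phi(x-\tilde M_{j-1})^{1/2},$$
and integrate over $x$. The result is
$$\int\operatorname{tr}(\Sigma_j^{1/2})\sqrt{\rho_{j-1}}\ \ge\ h^{-1/2}\mathbb E\big[\langle\xi_j,G_j\rangle e^{-U^2|\xi_j|^2/8r^2}\big]\ \ge\ h^{-1/2}\mathbb E\langle\xi_j,G_j\rangle-O_r(h^{1/4}).$$
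The last step uses $1-e^{-y}\le y^{1/4}$ and Hölder's inequality with exponents $2,4,4$. By (2),
$$\mathcal J\ge(1-\alpha)^2(c_K-\kappa/2)-O_r(h^{1/4}).$$

*Cutting off and smoothing.* As a functional of the process $(\sigma_t)$, $\mathcal J$ is uniformly continuous on bounded subsets of $L^2(dt\otimes\mathbb P)$. This follows from Hölder's inequality and the Powers–Størmer inequality $|Q^{1/2}-Q'^{1/2}|^2\le\|Q-Q'\|_*$.

Let $\tau$ be the exit time of $X$ from $(1-\alpha/2)\Delta$. The distance from $X_t$ to $(1-\alpha)\Delta$ is a submartingale with final mean at most $r\sqrt k$. Doob's inequality gives $\mathbb P(\tau<T)=O(r/\alpha)$.

Let $\chi\ge0$ be a smooth cutoff, equal to one on $(1-\alpha/2)\Delta$ and supported in the interior of $\Delta$. Then $\chi\sigma$ is the square root of a positive semidefinite function with bounded second derivatives. It is therefore Lipschitz in $x$, uniformly in $t$ (Stroock and Varadhan, 1979, Theorem 5.2.3).

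The diffusion with volatility $\chi\sigma$ and the same driving noise agrees with $X$ until $\tau$. The expected quadratic variation of $X$ after $\tau$ is at most $\mathbb E[|X_T|^2;\tau<T]=O(\sqrt{r/\alpha})$. The same bound holds for the new diffusion, which is bounded. So the cutoff changes $\mathcal J$ by an amount that tends to zero with $r/\alpha$, uniformly in $h$.

Choose $\alpha$, then $r$, then $h$ small. Mollify $\chi\sigma$ in $(t,x)$. By Gronwall's inequality this changes the volatility process arbitrarily little in $L^2$. Finally rescale time to $[0,1]$, which leaves $\mathcal J$ unchanged. ■

### 3.2 Directions of ascent

The next lemma supplies collective moves with any prescribed covariance for each object. The covariances may be chosen after seeing the data. This uniformity is what lets us treat every point of the domain.

**Lemma 6** *For $\eta>0$ and $R\ge0$ there are $m$ and $\theta>0$ such that the following holds with high probability for $(\theta,R)$-noisy similarities. For all $k\times k$ matrices $V_1,\dots,V_n$ with $\|V_i\|\le1$, there are $z^1,\dots,z^m\in\mathbb R^{n\times k}$ such that*

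*(a) $z_i^a=0$ whenever $V_i=0$;*

*(b) $\sum_i\big|\frac1m\sum_az_i^az_i^{a\top}-V_iV_i^\top\big|\le\eta n$;*

*(c) $\frac1m\sum_a\langle u,z^a\rangle^2\le\eta n|u|^2$ for all $u\in\mathbb R^{n\times k}$;*

*(d) $\frac1m\sum_aH(z^a)\ge n\Gamma(A,Q)-\eta n$, where $A=\frac1n\sum_iV_i$ and $Q=\frac1n\sum_iV_iV_i^\top$.*

**Proof** By uniform continuity, after halving $\eta$ we may restrict the $V_i$ to a finite net that contains $0$. There are then at most $e^{C_\eta n}$ choices of $V=(V_i)$.

*One choice of $V$, Gaussian noise.* Let $B$ be the off-diagonal part of a GOE matrix $W$. We use Gaussian conditioning, as in Bolthausen (2014), to construct independent standard Gaussian $n\times k$ matrices $g^0,\dots,g^{m^2-1}$. The first is independent of $W$.

Put $y_i^\ell=V_ig_i^\ell$. Let $\Pi_\ell$ project onto the orthogonal complement of the columns of $y^0,\dots,y^\ell$, with $\Pi_{-1}=I$. Let $\mathcal G_\ell$ be generated by $g^0,\dots,g^\ell$ and $Wy^0,\dots,Wy^{\ell-1}$.

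Inductively, given $\mathcal G_\ell$, the matrix $\Pi_{\ell-1}W\Pi_{\ell-1}$ is distributed as the compression of a fresh GOE matrix. With additional independent randomness we can therefore write
$$\Pi_\ell W\Pi_{\ell-1}y^\ell=\Pi_\ell\,g^{\ell+1}Q_\ell^{1/2},\qquad Q_\ell=y^{\ell\top}\Pi_{\ell-1}y^\ell/n,$$
where $g^{\ell+1}$ is standard Gaussian and independent of $\mathcal G_\ell$. Revealing $Wy^\ell$ and $g^{\ell+1}$ leaves $\Pi_\ell W\Pi_\ell$ fresh, which continues the induction.

The following estimates hold in probability, uniformly in $V$. Independence gives $|y^\ell-\Pi_{\ell-1}y^\ell|=O(1)$ and $Q_\ell=Q+o(1)$. Since $\|W\|=O(1)$,
$$\langle y^{\ell+1},Wy^\ell\rangle=\sum_i\langle V_ig_i^{\ell+1},Q^{1/2}g_i^{\ell+1}\rangle+o(n)=n\Gamma(A,Q)+o(n).$$
Freshness of the compression gives $\langle y^\ell,Wy^\ell\rangle=o(n)$. For $\ell'\ge\ell+2$, the matrix $y^{\ell'}$ is independent of $Wy^\ell$, so $\langle y^{\ell'},Wy^\ell\rangle=o(n)$.

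Let $z^a=m^{-1/2}\sum_{\ell=(a-1)m}^{am-1}y^\ell$. The diagonal of $W$ contributes $o(n)$, so
$$H(z^a)=(1-1/m)\,n\Gamma(A,Q)+o(n).$$
The $z_i^a$ are independent with law $N(0,V_iV_i^\top)$. Hence the left side of (b) is $O(n/\sqrt m)$, and the $n\times mk$ matrix $Y=[z^1\cdots z^m]$ satisfies $\|Y\|^2\le(1+o(1))n$.

Round all coordinates to a finite symmetric grid that contains $0$, with mean square error at most $m^{-3}$. This changes $Y$ by $O(\sqrt n/m)$ in Frobenius norm. Let $\mathcal Z(V)$ be the set of grid tuples that satisfy (a), (b) and $\|Y\|^2\le2n$. For large $m$ it contains the rounded tuple with high probability. Its members satisfy (c), since $\sum_a\langle u,z^a\rangle^2\le k\|Y\|^2|u|^2$.

Write $\Lambda=YY^\top/m$ and
$$\varphi_V(B)=\max_{\mathcal Z(V)}\sum_{i<j}b_{ij}\Lambda_{ij}-n\Gamma(A,Q).$$
Since $|\varphi_V(W)|=O(n(1+\|W\|))$, the construction gives $\mathbb E\varphi_V(W)\ge-O(n/m)$ for large $n$.

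*Arbitrary means.* The set $\mathcal Z(V)$ is invariant under changing the sign of any row of $Y$. So the convex function $B^0\mapsto\mathbb E\varphi_V(B^0+W)$ is invariant under conjugation by diagonal sign matrices. Averaging over the signs shows that it is smallest at $B^0=0$.

*All choices of $V$.* On $\mathcal Z(V)$ we have $|\Lambda|\le2n\sqrt{k/m}$. Thus $\varphi_V$ is $2\sqrt{kn/m}$-Lipschitz in the standard Gaussian variables $\sqrt n\,w_{ij}$. The use of many nearly orthogonal directions to improve concentration goes back to Subag (2018). For $\varphi=\min_V\varphi_V$, Gaussian concentration gives
$$\mathbb E\varphi(B^0+W)\ge-O(n/m)-2\sqrt{kn/m}\,\sqrt{2C_\eta n}.$$
Adding $P$ changes $\varphi$ by at most $2Rn\sqrt{k/m}$. Fix $m$ so large that these losses total less than $\eta n/3$.

*General noise.* We apply Lindeberg's method, as in Chatterjee (2005). Replace the maximum and the minimum in $\varphi$ by log-sum-exp approximations with parameter $\beta$. Both range over $e^{O(n)}$ elements, so the error is $O(n/\beta)$.

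The $\Lambda_{ij}$ are bounded, so the third derivative of the approximation in each $b_{ij}$ is $O(\beta^2)$. Replacing the Gaussian entries one at a time therefore changes $\mathbb E\varphi$ by
$$O\big(n/\beta+\beta^2\theta n+\beta^2\sqrt n\big).$$
Choose $\beta$ and then $\theta$ to make this less than $\eta n/3$. The Efron–Stein inequality gives $\operatorname{Var}\varphi(B^0+W)=O(n)$. Hence $\varphi(B)\ge-\eta n$ with high probability, which is (d). ■

### 3.3 The relaxation

**Proof of Theorem 4** Put $\kappa=\varepsilon/10$ and $c=c_K-\varepsilon$, and take $\sigma$ from Lemma 5.

*The remaining gain.* For $0\le t\le u\le1$ define
$$f_{t,u}(x)=\mathbb E\big[(\sigma,\sigma\sigma^\top)(u,X_u)\,\big|\,X_t=x\big].$$
This function is smooth and vanishes at the vertices of $\Delta$. It solves the backward equation $\mathcal Lf=0$, where $\mathcal L=\partial_t+\frac12\operatorname{tr}(\sigma\sigma^\top\nabla_x^2)$. Write $\nu f$ for integration against a probability measure $\nu$ on $\Delta$.

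Choose a polynomial $\hat\Gamma$ within $\kappa$ of $\Gamma$ on the closed convex hull of the range of $f$. Then approximate $f$, together with its derivatives up to order two, by a polynomial $\hat f$ in $(t,u,x)$. We can do this so closely that, for all $\nu$ and $t\le u$,
$$|\hat\Gamma(\nu\hat f_{t,u})-\Gamma(\nu f_{t,u})|\le2\kappa,\qquad|\nabla\hat\Gamma(\nu\hat f_{t,u})\cdot\nu\mathcal L\hat f_{t,u}|\le\kappa .\tag{3}$$
Let $\nu_Y$ be the empirical distribution of $y_1,\dots,y_n$, and define
$$\Psi_0(t,Y)=n\int_t^1\big(\hat\Gamma(\nu_Y\hat f_{t,u})-4\kappa\big)\,du-\delta\sum_i\big(k/K-|y_i|^2\big),\qquad F_0=H+\Psi_0 .$$
Lemma 5 and (3) give
$$F_0(0,0)\ge(c_K-8\kappa)n>(c+\kappa)n .\tag{4}$$
At a hard assignment $\nu_Yf_{t,u}=0$, so the integrand is at most $-2\kappa$. By continuity,
$$F_0(t,Y)\le F_0(1,Y)\quad\text{for all $t$ and all $Y$ near a hard assignment.}\tag{5}$$

*The local maxima of $F_0$.* Fix any $(t,Y)$ and write $\nu=\nu_Y$. Apply Lemma 6 to $V_i=\sigma(t,y_i)$, rescaling by the constant $\sup\|\sigma\|$. Here $(A,Q)=\nu f_{t,t}$. Differentiation gives
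$$\partial_tF_0=n\Big(4\kappa-\hat\Gamma(\nu\hat f_{t,t})+\int_t^1\nabla\hat\Gamma\cdot\nu\,\partial_t\hat f_{t,u}\,du\Big)$$
and, with $e(z)=\sum_i\nabla\hat f_{t,u}(y_i)z_i$,
$$\tfrac12\nabla_Y^2F_0[z,z]=H(z)+\delta|z|^2+\frac12\int_t^1\Big(\nabla\hat\Gamma\cdot\sum_i\nabla^2\hat f_{t,u}(y_i)[z_i,z_i]+\frac1n\nabla^2\hat\Gamma[e(z),e(z)]\Big)du .$$

Average the second identity over $z^1,\dots,z^m$. By (b), the average of $z_iz_i^\top$ may be replaced by $V_iV_i^\top$ at total cost $O(\eta n)$. By (c), the term containing $e(z)$ is $O(\eta n)$. These constants depend only on $K$ and $\varepsilon$. Using (d) and (3), and fixing $\eta$ small, we obtain
$$\partial_tF_0+\frac1{2m}\sum_a\nabla_Y^2F_0[z^a,z^a]\ \ge\ (4\kappa-2\kappa-\kappa)n-O(\eta n)\ \ge\ \kappa n/2 .\tag{6}$$
This holds at every $(t,Y)$ on the event of Lemma 6, which does not involve $\delta$.

By (a), the directions $\pm z^a$ move only objects in the interior of $\Delta$, so they are feasible. At a local maximum with $t<1$, every term on the left of (6) would be nonpositive. Hence all local maxima of $F_0$ have $t=1$, where $F_0$ equals (1).

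The function (1) is strictly convex in each $y_i$, so its local maxima are hard. This step is the argument of Mørup and Hansen. Moving one object a fraction $s$ of the way to another vertex changes (1) by $s(g-2\delta)+2\delta s^2$, where $g$ is the gain in $H$ from the full reassignment. So the local maxima of (1) are exactly the $\delta$-stable hard assignments.

*Removing the poor maxima.* We allow all assignments to shrink together toward the barycenter. For $\lambda,t\in[0,1]$ and $Y\in\Delta^n$, put
$$F(\lambda,t,Y)=\lambda^2F_0(t,Y)+cn(1-\lambda^2)+\kappa n(1-\lambda^2)^2,$$
and define
$$\Psi(X)=\max_{\lambda,t,Y:\ \lambda Y=X}\Big\{\lambda^2\Psi_0(t,Y)+cn(1-\lambda^2)+\kappa n(1-\lambda^2)^2\Big\}.\tag{7}$$
This does not involve $B$. Since $H(\lambda Y)=\lambda^2H(Y)$, the value $(H+\Psi)(X)$ is the maximum of $F$ over the same triples.

The admissible $\lambda$ form the interval $[1-K\min_{l,i}s_{l,i},\,1]$, which varies continuously with $X$. Also $\lambda^2\Psi_0\to0$ uniformly as $\lambda\to0$. So $\Psi$ is continuous. At a hard assignment $\lambda=1$ is forced, and (5) gives $\Psi=0$.

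Let $X$ be a local maximum of $H+\Psi$, and let $(\lambda,t,Y)$ attain (7). This triple is a local maximum of $F$, because nearby triples represent nearby points. If $\lambda=0$, then $X=0$ and the value is $(c+\kappa)n$. By (4) the triple $(1,0,0)$ does better, a contradiction.

So $\lambda>0$, and $(t,Y)$ is a local maximum of $F_0$. Hence $t=1$, and $Y$ is hard and $\delta$-stable. As a function of $\lambda^2$, $F$ is strictly convex, with derivative $H(Y)-cn$ at $\lambda^2=1$. A local maximum with $\lambda>0$ therefore requires $\lambda=1$ and $H(Y)>cn$.

Conversely, let $X$ be hard and $\delta$-stable with $H(X)>cn$. Every representation $\lambda Y$ of a point near $X$ has $\lambda$ near $1$ and $Y$ near $X$. By (5) and stability, $F_0(t,Y)\le H(X)$. Therefore
$$F(\lambda,t,Y)\le H(X)-(1-\lambda^2)\big(H(X)-cn-\kappa n(1-\lambda^2)\big)\le H(X),$$
and $X$ is a local maximum. ■

### 3.4 The ascent algorithm

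The variables $\lambda$ and $t$ in (7) follow no schedule. They are optimized like the assignments. Evaluating $\Psi$ requires the smallest entry of $S$, a bounded number of moments of its columns, and a maximization in these two variables.

Inequality (6) also gives a deterministic algorithm. Start at $(t,Y)=(0,0)$ and fix a small step $s=s(K,\varepsilon)$. While $t<1$, proceed as follows.

1. If $\partial_tF_0\ge\kappa n/4$, replace $t$ by $\min\{t+s,1\}$.
2. Otherwise, take a top unit eigenvector $v$ of $\nabla_Y^2F_0$ restricted to the objects with $y_i\in\mathcal K$. Move to the better of $Y\pm sv$.

Since $|\partial_t^2F_0|=O(n)$, steps of the first kind increase $F_0$, and there are $O(1)$ of them. In a step of the second kind, (6) and (b) bound the eigenvalue below by a positive constant. Third derivatives of $F_0$ along unit vectors in $Y$ are $O(1)$. For small $s$ the step is therefore feasible and gains a positive constant.

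On the event of Lemma 6, the algorithm thus reaches $t=1$ after $O(n+\max H)$ steps. Now move each $y_i$ in turn to its best vertex. By convexity this does not decrease (1). By (4), the result is a hard assignment with $H>(c_K-\varepsilon)n$. It need not yet be stable, and further single improvements only raise its value.

## 4. Simplex clustering and annealing

In this section the $b_{ij}$, $i<j$, are independent $N(0,1/n)$. An algorithm may use a seed $\omega$, an array of independent standard Gaussian variables with $K$ rows. Let $\gamma$ be the standard Gaussian vector formed by $\omega$ and the $\sqrt n\,b_{ij}$.

**Definition 7** *An algorithm $\mathcal A:\gamma\mapsto X\in\Delta^n$ is $L$-Lipschitz if $|\mathcal A(\gamma)-\mathcal A(\gamma')|\le L|\gamma-\gamma'|$. It is label-symmetric if permuting the rows of $\omega$ permutes the labels of the output in the same way.*

An example is mean field annealing, started from $s_i=\operatorname{softmax}(\omega_i)$, with updates $s_i\leftarrow\operatorname{softmax}(\beta_\tau\sum_jb_{ij}s_j)$ and any fixed finite schedule $(\beta_\tau)$. On $\{\|B\|\le3\}$ it is Lipschitz with a constant independent of $n$. Projecting $B$ onto this set makes it globally Lipschitz and changes nothing with high probability. The same applies to a fixed number of projected gradient steps of fixed size, with or without Gaussian noise.

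**Theorem 8** *Fix $K$, $L$ and $\varepsilon>0$. Every sequence of $L$-Lipschitz, label-symmetric algorithms satisfies $H(\mathcal A(\gamma))\le(c_K+\varepsilon)n$ with high probability.*

**Proof** The Gaussian Poincaré inequality gives $\operatorname{Var}H(\mathcal A(\gamma))=O(n)$, so it suffices to bound the mean.

Reveal $\gamma$ through a Brownian motion $(\gamma_p)_{0\le p\le1}$ with $\gamma_1=\gamma$, and let $B_p$ be its matrix part. Put $X_p=\mathbb E[\mathcal A(\gamma)\mid\gamma_p]$. Then $dX_p=J_p\,d\gamma_p$, where the Jacobian satisfies $\|J_p\|\le L$. Let $J_{p,i}$ be its block for object $i$, and put $C_i=J_{p,i}J_{p,i}^\top$. Label symmetry gives $X_0=0$ and
$$\mathbb E\,\frac1n\sum_ix_ix_i^\top=q(p)I,\qquad\mathbb E\,\frac1n\sum_iC_i=q'(p)I$$
for a scalar function $q$ with $0\le q'\le L^2$.

For fixed $p<1$, both averages are within $O(n^{-1/2})$ of their means in $L^2$. For the first, this is the Poincaré inequality. For the second, Gaussian integration by parts and Bessel's inequality give $|\partial_vJ_p|\le L/\sqrt{1-p}$ for every unit vector $v$. Since $|J_p|\le L\sqrt{kn}$, the Poincaré inequality applies again.

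Let $\gamma'$ be a fresh standard Gaussian vector with matrix part $B'$, and put $y=J_p\gamma'$. Itô's formula gives
$$\mathbb EH(\mathcal A(\gamma))=\int_0^1D(p)\,dp,\qquad D(p)=\mathbb E\big[\tfrac12\langle y,B_py\rangle+\langle y,B'X_p\rangle\big].$$
Here $|D(p)|=O(n)$ uniformly in $p$.

*Bounding $D(p)$.* Fix $p\in(0,1)$. Complete $B'$ to a GOE matrix, and project $B'X_p$ off the at most $k$-dimensional column space of $X_p$. These operations change $B'X_p$ by $O(1)$ in $L^2$. The result has the conditional law of the same projection of $g(X_p^\top X_p/n)^{1/2}$, with $g$ standard Gaussian. We can therefore realize such a $g$, independent of $\gamma_p$, with $\mathbb E|B'X_p-\sqrt q\,g|^2=o(n)$.

Take $m$ conditionally independent copies of $(y,g)$ given $\gamma_p$, and collect them in $n\times mk$ matrices $Y$ and $G$. Since $\|J_p\|\le L$, the entries of $Y^\top Y/n$ have conditional variance $O(1/n)$. Hence $Y^\top Y/n-q'I\to0$ in $L^2$. By polar decomposition, $Y$ is within $o(\sqrt n)$ in $L^2$ of the set
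$$\mathcal S=\{Y:\ Y^\top Y=nq'I\}.$$
Write $B_p$ as the off-diagonal part of $\sqrt p\,W$, with $W$ a GOE matrix independent of $G$. Then
$$mD(p)=\mathbb E\,\mathcal U(Y)+o(n),\qquad\mathcal U(Y)=\tfrac12\sqrt p\,\operatorname{tr}(Y^\top WY)+\sqrt q\,\langle G,Y\rangle .$$

For fixed $Y,Y'\in\mathcal S$, expanding $|Y^\top Y'-nq'I|^2\ge0$ gives $|YY^\top-Y'Y'^\top|^2\le2nq'|Y-Y'|^2$. Consequently
$$\operatorname{Var}\big(\mathcal U(Y)-\mathcal U(Y')\big)=\frac p{2n}|YY^\top-Y'Y'^\top|^2+q|Y-Y'|^2\le v^2|Y-Y'|^2,$$
where $v=\sqrt{q+pq'}$.

Let $Y_i$ and $G_i$ be the $m\times k$ blocks belonging to object $i$. The Sudakov–Fernique inequality holds for Gaussian processes with equal means (Adler and Taylor, 2007, Theorem 2.2.3). It gives
$$\mathbb E\sup_{\mathcal S}\Big\{\mathcal U(Y)-v\sqrt m\sum_i\|Y_i\|_*\Big\}\le v\,\mathbb E\sup_{\mathcal S}\sum_i\big(\langle G_i,Y_i\rangle-\sqrt m\,\|Y_i\|_*\big).$$
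Each term on the right is at most $(\|G_i\|-\sqrt m)_+\|Y_i\|_*$. We have $\mathbb E(\|G_i\|-\sqrt m)_+^2=O(1)$ uniformly in $m$, and $\sum_i\|Y_i\|_*^2=O(mn)$ on $\mathcal S$. So the right side is $O(n\sqrt m)$.

Apply this bound at the point of $\mathcal S$ nearest to the sampled $Y$, at a cost of $o(n)$. Concavity of $C\mapsto\operatorname{tr}C^{1/2}$ gives $\mathbb E\|Y_i\|_*\le\sqrt m\,\mathbb E\operatorname{tr}C_i^{1/2}$. Divide by $mn$ and integrate over $p$. Letting $n\to\infty$ and then $m\to\infty$, we find
$$\frac1n\mathbb EH(\mathcal A(\gamma))\le\int_0^1v(p)\,\mathbb E\operatorname{tr}C_\iota^{1/2}\,dp+o(1),\tag{8}$$
where $\iota$ is a uniformly random object, revealed at time zero.

*An admissible pair.* Write $J_{p,\iota}=C_\iota^{1/2}O_p$ with $O_pO_p^\top=I$. Let $M_p$ be row $\iota$ of $X_p$, and put $Z_p=\int_0^pvO\,d\gamma$. The integral in (8) equals $\mathbb E\langle M_1,Z_1\rangle$.

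The process $Z$ has deterministic covariation $pq(p)I$, so it is a standard Brownian motion in the time $t=pq(p)$. Moreover $\mathbb E|M_p|^2=kq(p)\ge kt$, with equality at $p=1$. The pair is admissible, and the integral in (8) is at most $c_K$. ■

## 5. Simplex graph clustering

Let $P_*\approx0.7632$ be the Parisi constant, the limit of $n^{-1}\max_{\tau\in\{\pm1\}^n}\sum_{i<j}w_{ij}\tau_i\tau_j$ for GOE matrices. For $K=2$ and hard assignments, $\langle x_i,x_j\rangle=\pm\frac12$. The optimum of $H/n$ for centered Gaussian similarities thus tends to $P_*/2$.

**Theorem 9** $c_2=P_*/2$.

**Proof** A global maximum of $H+\Psi$ exists, so Theorem 4 gives $c_2\le P_*/2$. For the reverse inequality we follow the energy computation of Montanari (2019).

For $\beta>1$, let $\mu$ be the Parisi measure of the SK model and put $a(t)=\mu([0,t])$. Let $u$ and $Y$ solve
$$\partial_tu+\tfrac12\beta^2(u_{yy}+au_y^2)=0,\quad u(1,y)=\log\cosh y,\qquad dY_t=\beta^2au_y\,dt+\beta\,dZ_t,\quad Y_0=0 .$$
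Put $M_t=u_y(t,Y_t)\in[-1,1]$ and $\chi_t=u_{yy}(t,Y_t)$. We use the following facts from Lopatto (2026, Theorem 1.1 and Section 2):

- The support of $\mu$ is an interval $[0,q]$.
- $M_0=0$, $dM_t=\beta\chi_t\,dZ_t$, and $\chi_t$ has drift $-\beta^2a(t)\chi_t^2$.
- On $[0,q]$ we have $\mathbb EM_t^2=t$, and hence $\beta^2\mathbb E\chi_t^2=1$.

After dividing $M$ and $Z$ by $\sqrt2$ and halving time, they form an admissible pair. So $2c_2\ge\mathbb EM_qZ_q$.

Since $a=1$ on $[q,1]$, we have $\chi_q=1-M_q^2$. Thus $\mathbb E\chi_q=1-q\le1/\beta$, and $\mathbb E\chi_t=\int_t^1a$ for $t\le q$. It follows that
$$\mathbb EM_qZ_q=\beta\int_0^q\mathbb E\chi_t\,dt=\frac\beta2\Big(1-\int t^2\,\mu(dt)\Big)-\frac\beta2(1-q)^2 .$$
The first term is the derivative in $\beta$ of the limiting free energy (Panchenko, 2008). It tends to $P_*$, because the free energy is convex and asymptotic to $P_*\beta$. The second term is at most $1/(2\beta)$ in size. Let $\beta\to\infty$. ■

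Now let $A$ be the adjacency matrix of the random graph $G(n,p)$, and put $d=np(1-p)$. Let $\mathbf a$ be its degree vector and $\bar a$ its mean degree. The Hamiltonian and modularity objectives use the off-diagonal parts of
$$B=\big(A-\tfrac{\bar a}n\mathbf 1\mathbf 1^\top\big)/\sqrt d\qquad\text{and}\qquad B=\big(A-\tfrac1{n\bar a}\mathbf a\mathbf a^\top\big)/\sqrt d .$$

**Corollary 10** *Fix $K$ and $\varepsilon>0$. If $d\ge d_0(K,\varepsilon)$, the conclusion of Theorem 4 holds for both objectives on $G(n,p)$.*

*If $K=2$, then with high probability every local maximum $X$ of $H+\Psi$ is hard and satisfies*
$$H(X)\ge\max H-3\varepsilon n,\qquad\text{where}\quad|\max H/n-P_*/2|\le2\varepsilon,$$
*in each of two cases: the Hamiltonian objective with $d\ge d_0$, and $B=W$ as in Definition 1 with $\theta$ sufficiently small. The second case includes the SK model.*

**Proof** The entries $w_{ij}=(a_{ij}-p)/\sqrt d$ satisfy Definition 1 with $\theta=d^{-1/2}$. For the Hamiltonian objective, $|P|\le|\bar a-np|/\sqrt d\le d^{-1/2}+o(1)$ in probability.

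With $e=\mathbf a-\bar a\mathbf 1$, the two null models differ by $(\mathbf 1e^\top+e\mathbf 1^\top)/n+ee^\top/(n\bar a)$. Chebyshev's inequality gives $|e|^2\le2nd$ and $\bar a\ge d/2$ with high probability. So $|P|\le4$ for modularity when $d$ is large, and Theorem 4 applies.

For $K=2$, apply the Lindeberg and Efron–Stein argument of Lemma 6 to the maximum over the $2^n$ hard assignments. It gives $\max H\le(P_*/2+\varepsilon)n$ with high probability when $B=W$ and $\theta$ is small; compare Dembo et al. (2017). The Hamiltonian null model changes $H$ by at most $n|P|\le\varepsilon n$. Theorems 4 and 9 complete the proof. ■

## 6. Discussion

For the random similarities studied here, one fixed function on the simplex removes all fractional local optima and all hard local optima below the level $c_K-\varepsilon$. It does so without seeing the data and without changing the value of any hard assignment. For centered Gaussian data no Lipschitz, label-symmetric algorithm exceeds $c_K$, and for two clusters no method does.

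The results have limits. We give no quantitative bounds on the degree of the polynomials in (3) or on the required graph degree, and our ascent uses second derivatives. Theorem 8 does not cover single-site Gibbs sampling, schedules whose length grows with $n$, or algorithms that favor some labels, for instance by leaving clusters empty. For $K\ge3$ we do not claim that $c_K$ is the global optimum. It remains open whether the size-normalized objective of K-means admits a similar relaxation.

## References

L. Addario-Berry, L. Devroye, G. Lugosi, and R. I. Oliveira. Local optima of the Sherrington–Kirkpatrick Hamiltonian. *J. Math. Phys.*, 60, 2019.

R. J. Adler and J. E. Taylor. *Random Fields and Geometry*. Springer, 2007.

D. Banerjee, S. Mahapatra, and K. N. Chaudhury. Local-minima-preserving continuous relaxation of Ising problems. arXiv:2606.30333, 2026.

E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 325, 2014.

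S. Chatterjee. A simple invariance theorem. arXiv preprint, 2005.

W.-K. Chen, D. Panchenko, and E. Subag. The generalized TAP free energy II. arXiv:1903.01030, 2019.

A. Dembo, A. Montanari, and S. Sen. Extremal cuts of sparse random graphs. *Ann. Probab.*, 45, 2017.

A. El Alaoui, A. Montanari, and M. Sellke. Optimization of mean-field spin glasses. *Ann. Probab.*, 49, 2021.

Y. Fu and P. W. Anderson. Application of statistical mechanics to NP-complete problems in combinatorial optimisation. *J. Phys. A*, 19, 1986.

B. Huang and M. Sellke. Tight Lipschitz hardness for optimizing mean field spin glasses. arXiv preprint, 2021.

B. Huang and M. Sellke. Algorithmic threshold for multi-species spherical spin glasses. arXiv preprint, 2023.

D. Jekel, J. S. Sandhu, and J. Shi. Potential Hessian ascent: the Sherrington–Kirkpatrick model. arXiv:2408.02360, 2024.

P. Lopatto. Full replica symmetry breaking in the Sherrington–Kirkpatrick model. arXiv:2607.11756, 2026.

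A. Montanari. Optimization of the Sherrington–Kirkpatrick Hamiltonian. In *FOCS*, 2019.

M. Mørup and L. K. Hansen. An exact relaxation of the hard assignment problem in clustering. Manuscript, DTU Informatics.

J.-C. Mourrat. Un-inverting the Parisi formula. arXiv preprint, 2023.

M. E. J. Newman and M. Girvan. Finding and evaluating community structure in networks. *Phys. Rev. E*, 69, 2004.

D. Panchenko. On differentiability of the Parisi formula. *Electron. Commun. Probab.*, 13, 2008.

M. Stojnic. A CLuP algorithm to practically achieve ~0.76 SK-model ground state free energy. arXiv:2507.09247, 2025.

D. W. Stroock and S. R. S. Varadhan. *Multidimensional Diffusion Processes*. Springer, 1979.

E. Subag. Free energy landscapes in spherical spin glasses. arXiv preprint, 2018.

E. Subag. Following the ground states of full-RSB spherical spin glasses. *Comm. Pure Appl. Math.*, 74, 2021.

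D. Trevisan. Well-posedness of multidimensional diffusion processes with weakly differentiable coefficients. *Electron. J. Probab.*, 21, 2016.
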